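# Exact Error of Compressive K-Means via Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cluster centers can be estimated from a few random projections of each data sample. Pourkamali-Anaraki, Becker and Hughes showed that both sides of the linear system used for this purpose converge to their means. In this paper, we determine the error of its solution. Suppose a cluster in $\mathbb R^p$ receives $N$ measurements whose entries have kurtosis $\kappa$. For arbitrary data, the squared error is, to leading order, at most $(p+\kappa+1)/(N-p)$ times the within-cluster variance, with equality for Gaussian and very sparse projections. All coordinates are recovered with high probability once $N\ge(1+\varepsilon)\max\{p,(\kappa+3)\log p\}$, and this threshold is sharp. Only four moments are assumed. We also prove matching lower bounds for all estimators and quantify the cost of sharing a projection among many samples.

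## I. Introduction

Large data sets are often too expensive to store or transmit in full. One remedy is to keep a few random projections of each sample and to learn from these alone. Very sparse projections are especially attractive, since they read only a small part of each sample.

Compressive K-SVD (CK-SVD) [2] learns a dictionary in this way. Pourkamali-Anaraki, Becker and Hughes [1] analyzed its K-means case, in which each center solves a system $\mathbf H_k\mathbf d_k=\mathbf f_k$. Their theorem bounds the fluctuations of $\mathbf H_k$ and of $\mathbf f_k$ separately. These fluctuations are strongly correlated, however, and much of the error cancels when the system is solved.

In this paper, we analyze the solution $\mathbf d_k$ directly and make two contributions. First, we give a finite-sample formula for its error, together with the sharp number of measurements at which the formula takes effect. No model for the data is needed, and the kurtosis may grow with the dimension. In the model of [1], the part of the failure probability that does not come from noise becomes exponentially small.

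Second, we show that these guarantees are optimal, including the leading constant when the kurtosis and the sketch length are small compared with the dimension. We then deduce that the number of distinct random matrices need not grow with the target accuracy.

As in [1], the partition into clusters is independent of the matrices used in the update. We do not analyze the assignment step.

## II. Prior Work on Compressive K-Means

The closest work is [1], whose theorem is restated below. Exponential bounds were later obtained in [3] for a different scheme, which samples coordinates after a random orthogonal transform. A related decoder with Hadamard sketches is used for distributed mean estimation in [4].

The update is a sketched least-squares problem, and the ratio $p/(N-p)$ is familiar in that area. Exact formulas for Gaussian and orthonormal sketches appear in [5], [6], proportional limits in [7], and bias corrections for certain sparse sketches in [8]. For random-design regression, Mourtada [9] proved the lower bound $p/(N-p+1)$ and upper bounds that are sharp when $p=o(N)$. These results do not cover our setting, where each sample has its own sketch, the residuals depend on the sketch, and the kurtosis may be nearly as large as $N$.

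The invertibility of $\mathbf H_k$ has also been studied. Oliveira's lower-tail bound [10] needs $N$ of order $(\kappa+3)p$. Tropp [11] reduces this to a constant multiple of $p+(\kappa+3)\log p$, by a method that needs $N\ge4p$ even for Gaussian entries. Bounded sparse entries are treated in [12], and the sharp threshold for square Bernoulli matrices is found in [13]. To our knowledge, no threshold with the sharp constant was known to hold for all distributions of a given kurtosis.

### A. Center Update

Each sample $\mathbf x_i\in\mathbb R^p$ is observed through $\mathbf y_i=\mathbf R_i^T\mathbf x_i$, where $\mathbf R_i\in\mathbb R^{p\times m}$ and $m<p$. Fix a cluster $\mathcal I_k$, and put $n_k=|\mathcal I_k|$ and $N=mn_k$.

**Assumption 1.** *The entries of the matrices $\mathbf R_i$ are i.i.d. with mean zero, variance $\mu_2>0$ and finite fourth moment. They are independent of the data and of the partition.*

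Let $\xi$ be an entry divided by $\sqrt{\mu_2}$, and put $\beta=\mathbb E\xi^4=\kappa+3$. The sparse-Bernoulli distribution takes the values $\pm1$ with probability $1/(2s)$ each and is zero otherwise. It has $\beta=s$.

The updated center is any solution of $\mathbf H_k\mathbf d_k=\mathbf f_k$, where
$$\mathbf H_k=\frac1{N\mu_2}\sum_{i\in\mathcal I_k}\mathbf R_i\mathbf R_i^T,\qquad \mathbf f_k=\frac1{N\mu_2}\sum_{i\in\mathcal I_k}\mathbf R_i\mathbf y_i .$$

### B. The Existing Guarantee

The model of [1] is
$$\mathbf x_i=\overline{\mathbf d}_k+\boldsymbol\epsilon_i,\qquad \boldsymbol\epsilon_i\overset{\rm iid}{\sim}\mathcal N\big(\mathbf 0,\tfrac{\sigma^2}{p}\mathbf I\big),\qquad \mathrm{SNR}=\|\overline{\mathbf d}_k\|^2/\sigma^2. \tag{1}$$
The theorem there states that $\|\mathbf H_k-\mathbf I\|_F\le\eta\sqrt p$ and $\|\mathbf f_k-\overline{\mathbf d}_k\|\le\eta\|\overline{\mathbf d}_k\|$ fail with probabilities at most
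$$P_0=\frac{p+\kappa+1}{N\eta^2},\qquad P_1=P_0+\frac1{\mathrm{SNR}}\Big(P_0+\frac1{n_k\eta^2}\Big), \tag{2}$$
respectively. The first bound certifies that $\mathbf H_k$ is invertible only when $N>p(p+\kappa+1)$. The second stays at least $P_0$ even without noise.

## III. Theoretical Analysis: The Center Update

In this section, we compare $\mathbf d_k$ with the centroid that K-means computes from uncompressed data. The centroid and the within-cluster variance are
$$\overline{\mathbf x}_k=\frac1{n_k}\sum_{i\in\mathcal I_k}\mathbf x_i,\qquad V_k=\frac1{n_k}\sum_{i\in\mathcal I_k}\|\mathbf x_i-\overline{\mathbf x}_k\|^2 .$$

A sparse sketch can miss a coordinate altogether, so we first identify the coordinates that are well observed. Stack the matrices $\mu_2^{-1/2}\mathbf R_i^T$ into $\mathbf A\in\mathbb R^{N\times p}$, so that $\mathbf H_k=\mathbf A^T\mathbf A/N$. Let $D_j$ be the squared distance from column $j$ to the span of the other columns, and let $r_j$ be the codimension of that span.

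Fix $0<\tau\le1/4$. We call $j$ *resolved* if $D_j\ge\tau r_j$. Let $\mathcal J$ be the set of resolved coordinates, and put $\pi=\mathbb P(j\notin\mathcal J)$, which does not depend on $j$. The set $\mathcal J$ can be computed from the $\mathbf R_i$. If $N\ge p$ and every coordinate is resolved, then $\mathbf H_k$ is invertible.

**Theorem 2.** *Let Assumption 1 hold, with $p\ge2$ and $N-p\ge\beta$. Define*
$$\mathcal E=\frac{p+\kappa+1}{N-p}V_k,\qquad \delta=\sqrt{\frac{\beta}{N-p}},\qquad \Lambda=\mathbb E\Big[\xi^4\min\Big\{1,\frac{\xi^2}{N-p}\Big\}\Big].$$
*For any fixed data and any solution $\mathbf d_k$,*
$$(1-C\delta)\,\mathcal E-\frac{C\Lambda V_k}{N}\ \le\ \mathbb E\sum_{j\in\mathcal J}(d_{k,j}-\overline x_{k,j})^2\ \le\ (1+C\delta)\,\mathcal E, \tag{3}$$
*where $C$ depends only on $\tau$.*

The error depends on the spread of the cluster and not on its location. Since $\Lambda\le\min\{\beta,\mathbb E\xi^6/(N-p)\}$, the two sides of (3) agree as $\delta\to0$ whenever $\beta=o(p)$ or $\mathbb E\xi^6=O(\beta^2)$. This includes Gaussian entries and sparse-Bernoulli entries with any $s=o(N-p)$. The ratio $N/p$ may tend to one.

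The next theorem shows when all coordinates are resolved.

**Theorem 3.** *Let Assumption 1 hold, with $p\ge2$, and let $0<\varepsilon<1$.*

*(a) If $N>p$, then $\pi\le\exp\big(-\frac{N-p}{4(\beta+5)}\big)$.*

*(b) There are $\tau_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that for $\tau\le\tau_\varepsilon$ and $N-p\ge C_\varepsilon\beta$,*
$$\pi\le\exp\Big(-\frac{(1-\varepsilon)N}{\beta+C_\varepsilon N^2/(N-p)^2}\Big).$$

*(c) Let $p\to\infty$, with the distribution allowed to vary, and suppose that*
$$N\ge(1+\varepsilon)\max\{p,\ \beta\log p\}. \tag{4}$$
*Then $\delta\to0$ and $p\pi\to0$, for a value of $\tau$ depending only on $\varepsilon$. Conversely, for sparse-Bernoulli entries and $N\le(1-\varepsilon)\max\{p,\beta\log p\}$, the matrix $\mathbf H_k$ is singular with probability tending to one.*

Thus no distribution has a larger threshold than the sparse-Bernoulli distribution of the same kurtosis. We now specialize to model (1). Let $\widehat{\mathbf d}_k$ equal $\mathbf d_k$ on $\mathcal J$ and zero elsewhere.

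**Corollary 4.** *Under model (1) and the hypotheses of Theorem 2,*
$$\mathbb E\|\widehat{\mathbf d}_k-\overline{\mathbf d}_k\|^2\le\Big(\frac1{n_k}+(1+C\delta)\frac{p+\kappa+1}{N-p}\Big)\sigma^2+\pi\|\overline{\mathbf d}_k\|^2. \tag{5}$$
*The unmodified update satisfies $\|\mathbf d_k-\overline{\mathbf d}_k\|\le\eta\|\overline{\mathbf d}_k\|$ with probability at least $1-P_2$, where*
$$P_2=p\pi+\frac1{\mathrm{SNR}}\Big((1+C\delta)\frac{N}{N-p}P_0+\frac1{n_k\eta^2}\Big). \tag{6}$$

Compared with $P_1$, the leading term $P_0$ is replaced by $p\pi$, which decays exponentially and does not involve $\eta$. In particular, noiseless recovery is exact with high probability under (4). The price is the factor $N/(N-p)$ in the noise term, which Section IV shows to be unavoidable.

As an example, take sparse-Bernoulli entries with compression factor $\gamma=m/s$. The threshold is then $\max\{p/m,(\log p)/\gamma\}$ samples per cluster. Above it, the error is $(1+o(1))(p+s-2)V_k/(N-p)$. Hence any sparsity $s=o(p)$ gives the same leading error as dense Gaussian projections.

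## IV. Lower Bounds for All Estimators

Bound (5) has the form $c_1\sigma^2+c_0\|\overline{\mathbf d}_k\|^2$. So does the bound behind (2), with $c_0=(p+\kappa+1)/N$. The following theorem limits both coefficients.

**Theorem 5.** *Let Assumption 1 and model (1) hold, with $p\ge2$ and $\sigma>0$ fixed. Suppose an estimator based on $(\mathbf R_i,\mathbf y_i)_{i\in\mathcal I_k}$ has mean squared error at most $c_1\sigma^2+c_0\|\overline{\mathbf d}_k\|^2$ for every $\overline{\mathbf d}_k$, where $c_0,c_1\ge0$. Then*
$$c_0\ge\mathbb P(\xi=0)^N.$$
*Put $\overline m=\mathbb E\operatorname{rank}\mathbf R_i$ and $p_*=p-1-2p\sqrt{c_0}$. If $p_*>0$, then also*
$$c_1\,p\,\big[(n_k+1)\overline m-p_*\big]\ge p_*^2 .$$

Suppose that $N\ge(1+\varepsilon)p$ and $m+\beta=o(p)$. Any estimator with $c_0\to0$ then has $c_1\ge(1-o(1))p/(N-p)$, which (5) attains.

For sparse-Bernoulli entries, $c_0\ge(1-1/s)^N$, so the exponent in Theorem 3(b) is optimal for large $s$ when $N\ge(1+\varepsilon)p$. Moreover, $\overline m\le m\min\{1,p/s\}$. Hence $c_0\le1/64$ forces $c_1\ge\max\{p,s\}/(32N)$, and the noise term in (5) has the optimal order even when $s$ exceeds $p$.

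The two bounds together show that the error concentrates.

**Corollary 6.** *Let Assumption 1, model (1) and condition (4) hold, with $p\to\infty$ and $m+\beta=o(p)$. Then*
$$\frac{N-p}{p\,\sigma^2}\,\|\mathbf d_k-\overline{\mathbf d}_k\|^2\to1\quad\text{in probability.}$$

## V. Memory and Computation Efficient Clustering

To save memory, [1] proposes sharing each random matrix across a block of samples. Suppose that $L$ independent matrices are used, each on $n_k/L$ samples of cluster $k$. The update is then the same as for $L$ samples equal to the block means. Under (1), these means have noise level $\sigma^2L/n_k$. Applying (5) with $N=mL$ gives
$$\mathbb E\|\widehat{\mathbf d}_k-\overline{\mathbf d}_k\|^2\le\frac{\sigma^2}{n_k}\Big(1+(1+C\delta)\frac{mL}{mL-p}\cdot\frac{p+\kappa+1}{m}\Big)+\pi\|\overline{\mathbf d}_k\|^2 .$$

To leading order, sharing therefore multiplies the noise term by at most $mL/(mL-p)$. On the event that all coordinates are resolved, the last term is absent, and the error tends to zero as $n_k$ grows with $L$ fixed. In contrast, (2) retains the term $(p+\kappa+1)/(mL\eta^2)$ however many samples are collected.

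## Appendix: Proofs

Write $\nu=N-p$ and $q=p-1$. The vector $\boldsymbol\xi\in\mathbb R^N$ has i.i.d. entries distributed as $\xi$. Constants $C$ and $O(\cdot)$ are absolute in Part A and depend only on $\tau$ in Part B.

We use two standard inequalities [15].

- For a smooth function $f$ of a standard Gaussian vector, $\operatorname{Ent}(f^2)\le2\mathbb E\|\nabla f\|^2$.
- If changing one of $q$ independent arguments changes $F$ by at most $c$, then $\mathbb Ee^{-\lambda(F-\mathbb EF)}\le e^{\lambda^2qc^2/8}$.

### A. Two Lemmas

For symmetric matrices $\mathbf M,\mathbf M'$, direct expansion gives
$$\operatorname{Cov}(\boldsymbol\xi^T\mathbf M\boldsymbol\xi,\boldsymbol\xi^T\mathbf M'\boldsymbol\xi)=2\operatorname{tr}(\mathbf M\mathbf M')+\kappa\sum_aM_{aa}M'_{aa}.$$
Let $\mathbf Q$ be a fixed orthogonal projector of rank $r$, and put $\mathbf v=\mathbf Q\boldsymbol\xi$ and $D=\|\mathbf v\|^2$. Then $\mathbb ED=r$, $\mathbb Ev_a^2=Q_{aa}$, and
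$$\operatorname{Var}D\le(\beta+1)r,\quad \mathbb Ev_a^4\le(\beta+2)Q_{aa}^2,\quad \operatorname{Cov}(v_a^2,D)\le(\beta+1)Q_{aa}. \tag{7}$$

The first lemma combines the Fourier approach to small-ball probabilities of Esseen and Halász, Herbst's argument, and a two-point bound in the spirit of Bennett.

**Lemma 7.** *For $u>0$ and $\beta'\ge\beta+3$,*
$$\mathbb Ee^{-uD/\beta'}\le\exp\Big(-\frac1{\beta'+2u}\sum_a\big(1-e^{-uQ_{aa}}\big)\Big).$$

*Proof.* Put $\theta=2u/\beta'$ and $\mathbf t=\sqrt\theta\,\mathbf Q\mathbf g$, with $\mathbf g$ standard Gaussian. Let $\phi$ be the characteristic function of $\xi$, and let $\chi$ be the difference of two independent copies of $\xi$. Then $\mathbb E\chi^2=2$ and $\mathbb E\chi^4=2\beta+6$. Define
$$\varphi(t)=\tfrac12(1-|\phi(t)|^2)=\tfrac12\mathbb E(1-\cos t\chi),\qquad \Phi=\sum_a\varphi(t_a).$$
Since $|\phi|\le e^{-\varphi}$,
$$\mathbb Ee^{-\theta D/2}=\mathbb E\prod_a\phi(t_a)\le\mathbb Ee^{-\Phi}.$$

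By Cauchy–Schwarz, $\varphi'(t)^2\le\frac12\mathbb E\sin^2t\chi\le2\varphi(t)$, so $\|\nabla_{\mathbf g}\Phi\|^2\le2\theta\Phi$. Let $\Psi(\lambda)=-\log\mathbb Ee^{-\lambda\Phi}$. The entropy inequality for $e^{-\lambda\Phi/2}$ reads $\Psi-\lambda\Psi'\le\theta\lambda^2\Psi'$. Hence $(\theta+1/\lambda)\Psi(\lambda)$ is nondecreasing. Its limit at zero is $\mathbb E\Phi$, so $\Psi(1)\ge\mathbb E\Phi/(1+\theta)$.

For $c\ge0$, the function $x\mapsto(1-e^{-cx})/x$ is convex and nonincreasing. Under the probability measure with density $\chi^2/2$, the mean of $\chi^2$ is $\beta+3\le\beta'$. Jensen's inequality therefore gives
$$\mathbb E\varphi(t_a)=\tfrac12\mathbb E\big(1-e^{-uQ_{aa}\chi^2/\beta'}\big)\ge(1-e^{-uQ_{aa}})/\beta'.$$
Summing over $a$ completes the proof. ∎

Take $u=1$ and $\beta'=\beta+3$. Using $1-e^{-x}\ge(1-e^{-1})x$ on $[0,1]$, $\beta+5\le\frac32(\beta+3)$, and Markov's inequality, we obtain
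$$\mathbb P(D\le r/4)\le e^{-r/(4(\beta+5))}. \tag{8}$$

The second lemma is a finite-sample form of the convergence of leverage scores studied in [14].

**Lemma 8.** *Let $\mathbf B\in\mathbb R^{N\times q}$ have i.i.d. entries distributed as $\xi$, with $\nu\ge\beta$. Let $\mathbf Q$ project onto the orthogonal complement of its column space. Put $r=\operatorname{tr}\mathbf Q$ and $h_a=NQ_{aa}/r$. Then $\mathbb Eh_a=1$ and*
$$\mathbb E(h_a-1)^2\le C\delta^2,\qquad \mathbb E(h_a\nu/r-1)^2\le C\delta^2.$$

*Proof.* The $h_a$ are exchangeable and sum to $N$, so $\mathbb Eh_a=1$.

Add the columns one at a time. After $l$ columns, let $\mathbf Q$ be the current projector, with rank $r\ge N-l$, and put $S=\sum_aQ_{aa}^2$. A new column $\boldsymbol\xi$ decreases $Q_{aa}$ by $v_a^2/D$, or by zero if $D=0$. This decrease is at most $Q_{aa}$ and at least
$$t_a=\frac{v_a^2}{\max\{D,r/2\}}\ge v_a^2\Big(\frac2r-\frac D{r^2}\Big).$$
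Condition on the earlier columns. By (7),
$$\mathbb Et_a\ge\frac{Q_{aa}}r\Big(1-\frac{\beta+1}r\Big),\qquad \mathbb Et_a^2\le\frac{4(\beta+2)Q_{aa}^2}{r^2}.$$
The new values satisfy $S'\le\sum_a(Q_{aa}-t_a)^2$ and $r'\ge r-1$. Therefore
$$\mathbb E\frac{S'}{r'^2}\le\frac{S}{(r-1)^2}\Big(1-\frac2r+\frac{6\beta+10}{r^2}\Big)=\frac S{r^2}\Big(1+\frac{6\beta+9}{(r-1)^2}\Big).$$
Initially $S/r^2=1/N$, and $\sum_{l<q}(N-l-1)^{-2}\le1/\nu$. At the end we thus have $\mathbb Eh_a^2=\mathbb E[NS/r^2]\le e^{15\delta^2}$. Since $\delta\le1$, the first bound follows.

The final rank $r$ equals $\nu+1$ plus the number of columns that lie in the span of their predecessors. Summing (8) over the columns gives $\mathbb E(r-\nu)\le1+4(\beta+5)\le25\beta$. Hence $\mathbb E(1-\nu/r)^2\le\mathbb E(r-\nu)/\nu\le25\delta^2$. The second bound follows from $|h_a\nu/r-1|\le|h_a-1|+(1-\nu/r)$. ∎

### B. Proof of Theorem 2

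If row $a$ of $\mathbf A$ belongs to sample $i$, put $\mathbf z_a=\mathbf x_i-\overline{\mathbf x}_k$. Then
$$\sum_a\mathbf z_a=\mathbf 0,\qquad \sum_a\|\mathbf z_a\|^2=NV_k.$$
We use repeatedly that $(p+\beta)V_k/\nu\le3\mathcal E$ and $1/(N-1)\le\delta^2$.

*Step 1: one coordinate.* We start from the Frisch–Waugh partial regression formula. Fix $j$. Let $\boldsymbol\xi$ be column $j$ of $\mathbf A$, and let $\mathbf B$ consist of the other columns, with rows $\boldsymbol\rho_a^T$. Define $\mathbf Q,r,h_a$ as in Lemma 8, and let $D=\|\mathbf Q\boldsymbol\xi\|^2$. Split $\mathbf z_a$ into its $j$th entry $\zeta_a$ and the remaining vector $\mathbf z_a'$. Put $w_a=\sum_bQ_{ab}\boldsymbol\rho_b^T\mathbf z_b'$.

The error $\boldsymbol\Delta=\mathbf d_k-\overline{\mathbf x}_k$ is a least-squares solution for the design $\mathbf A$ and responses $\boldsymbol\rho_a^T\mathbf z_a'+\xi_a\zeta_a$. The residual is orthogonal to $\mathbf Q\boldsymbol\xi$, which lies in the column space of $\mathbf A$. Since $\mathbf Q\mathbf B=\mathbf 0$, this gives
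$$D\Delta_j=\sum_aw_a\xi_a+\sum_{a,b}Q_{ab}\zeta_b\xi_a\xi_b .$$
Using $\sum_a\zeta_a=0$, write $D\Delta_j/r=T+U$, where
$$T=\sum_aX_a,\qquad X_a=\frac{w_a}r\xi_a+\frac{\zeta_a}N(\xi_a^2-1),$$
$$U=\frac1N\sum_a(h_a-1)\zeta_a\xi_a^2+\frac1r\sum_{a\ne b}Q_{ab}\zeta_b\xi_a\xi_b .$$
With $\psi=(r/D)^2\mathbf 1\{D\ge\tau r\}\le\tau^{-2}$, the expectation in (3) equals $\sum_j\mathbb E[\psi(T+U)^2]$. Here and below, the dependence on $j$ is suppressed.

*Step 2: the remainder.* The variables $h_a-1$ are exchangeable and sum to zero. Hence
$$\mathbb E\Big(\sum_a(h_a-1)\zeta_a\Big)^2=\frac N{N-1}\operatorname{Var}(h_1)\|\boldsymbol\zeta\|^2 .$$
Writing $\xi_a^2=1+(\xi_a^2-1)$ and applying Lemma 8, the first part of $U$ has second moment at most $C\beta\delta^2\|\boldsymbol\zeta\|^2/N^2$.

Given $\mathbf B$, the second part has second moment at most $2r^{-2}\sum_bQ_{bb}(1-Q_{bb})\zeta_b^2$. Exchangeability, $\sum_bQ_{bb}^2\ge r^2/N$ and $r\ge\nu$ give
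$$\mathbb E\big[Q_{bb}(1-Q_{bb})/r^2\big]\le \frac{p}{N^2\nu}.$$
Since $\sum_j\|\boldsymbol\zeta\|^2=NV_k$, we conclude that
$$\sum_j\mathbb EU^2\le C\delta^2\mathcal E. \tag{9}$$

*Step 3: the main term.* Given $\mathbf B$, the $X_a$ are independent and centered. Thus
$$\mathbb ET^2=\mathbb E\frac{\|\mathbf w\|^2}{r^2}+\frac{\beta-1}{N^2}\|\boldsymbol\zeta\|^2+\frac{2\mathbb E\xi^3}N\sum_a\zeta_a\,\mathbb E\frac{w_a}r. \tag{10}$$

Let $\mathbf W_{ab}=\mathbb E[Q_{ab}\boldsymbol\rho_a\boldsymbol\rho_b^T/r^2]$. The identity $\mathbf Q\mathbf B=\mathbf 0$ gives $\sum_b\mathbf W_{ab}=\mathbf 0$. By exchangeability of the rows, $\mathbf W_{ab}=-\mathbf W_{11}/(N-1)$ for $a\ne b$. Because $\sum_a\mathbf z_a'=\mathbf 0$, it follows that
$$\mathbb E\frac{\|\mathbf w\|^2}{r^2}=\sum_{a,b}\mathbf z_a'^T\mathbf W_{ab}\mathbf z_b'=\frac1{(N-1)\nu}\sum_a\mathbf z_a'^T\,\mathbb E[\omega\boldsymbol\rho_1\boldsymbol\rho_1^T]\,\mathbf z_a',$$
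where $\omega=h_1\nu/r$.

By exchangeability of the columns, $\mathbb E[(\omega-1)\boldsymbol\rho_1\boldsymbol\rho_1^T]$ has a common diagonal entry $\alpha$ and a common off-diagonal entry $\alpha'$. Cauchy–Schwarz and Lemma 8, applied to the sum of the entries of each kind, give
$$q|\alpha|\le C\delta\sqrt{q^2+q\beta},\qquad q(q-1)|\alpha'|\le C\delta\sqrt{2q(q-1)}.$$
This matrix therefore has operator norm at most $C\delta(1+\sqrt{\beta/q})$. As $\sum_j\sum_a\|\mathbf z_a'\|^2=qNV_k$ and $\sqrt{\beta q}\le p+\beta$,
$$\sum_j\mathbb E\frac{\|\mathbf w\|^2}{r^2}=\frac{qV_k}\nu+O(\delta\mathcal E). \tag{11}$$

The same exchangeability argument gives
$$\mathbb E\frac{w_a}r=\frac1{N-1}\mathbb E[(h_1-1)\boldsymbol\rho_1]^T\mathbf z_a'.$$
The entries of $\boldsymbol\rho_1$ are orthonormal in $L^2$, so Bessel's inequality bounds this by $C\delta\|\mathbf z_a\|/N$ in absolute value. Also $|\mathbb E\xi^3|\le\sqrt\beta$. The last term of (10), summed over $j$, is thus $O(\delta\sqrt{\beta p}\,V_k/N)=O(\delta\mathcal E)$.

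The middle term sums to $(\beta-1)V_k/N=(\beta-1)V_k/\nu+O(\delta^2\mathcal E)$. Since $q+\beta-1=p+\kappa+1$,
$$\sum_j\mathbb ET^2=(1+O(\delta))\,\mathcal E. \tag{12}$$

*Step 4: the denominator.* Condition on $\mathbf B$, and let $\Gamma=\sum_a\mathbb EX_a^2=\mathbb ET^2$ denote the conditional variance. From the definition of $\psi$,
$$|\psi-1|\le C\min\{1,|D/r-1|\},\qquad \psi\le1+C(1-D/r)_+ . \tag{13}$$
The sum $\Omega=\sum_{a\ne b}X_aX_b$ is centered, and $\mathbb E\Omega^2\le2\Gamma^2$. By (7) and (13),
$$|\mathbb E[\psi\Omega]|=|\mathbb E[(\psi-1)\Omega]|\le C\delta\Gamma.$$

For the diagonal terms, let $\mathbf e_a$ be the $a$th basis vector and set
$$\mathbf Q^{(a)}=\mathbf Q-\frac{\mathbf Q\mathbf e_a\mathbf e_a^T\mathbf Q}{Q_{aa}},\qquad D^{(a)}=\|\mathbf Q^{(a)}\boldsymbol\xi\|^2,\qquad \ell_a=\sum_{b\ne a}Q_{ab}\xi_b.$$
Quotients by $Q_{aa}$ are read as zero when $Q_{aa}=0$. The projector $\mathbf Q^{(a)}$ has rank $r$ or $r-1$ and annihilates $\mathbf e_a$. Moreover,
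$$0\le D-D^{(a)}=\frac{(Q_{aa}\xi_a+\ell_a)^2}{Q_{aa}}\le2\xi_a^2+\frac{2\ell_a^2}{Q_{aa}}.$$
The variable $\Theta_a=|D^{(a)}/r-1|+2\ell_a^2/(rQ_{aa})$ is independent of $\xi_a$. By (7) and $\mathbb E\ell_a^2\le Q_{aa}$, it satisfies $\mathbb E\Theta_a\le C\delta$. Now (13) gives
$$1-C\Theta_a-C\min\{1,\xi_a^2/\nu\}\le\psi\le1+C\Theta_a .$$
We also have $\mathbb E[X_a^2\Theta_a]\le C\delta\,\mathbb EX_a^2$ and
$$\mathbb E\big[X_a^2\min\{1,\xi_a^2/\nu\}\big]\le2\delta^2\frac{w_a^2}{r^2}+\frac{2\zeta_a^2}{N^2}\Big(\Lambda+\frac1\nu\Big).$$

Sum over $a$ and $j$, remove the conditioning, and use (11) and (12). This yields
$$(1-C\delta)\mathcal E-C\Lambda V_k/N\le\sum_j\mathbb E[\psi T^2]\le(1+C\delta)\mathcal E.$$
By (9) and Cauchy–Schwarz, replacing $T$ by $T+U$ changes the middle sum by $O(\delta\mathcal E)$. This proves (3). ∎

### C. Proofs of Theorem 3 and Corollary 4

We keep the notation of Step 1. Part (a) follows from (8), since $r\ge\nu$ and $\tau\le1/4$.

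For part (b), set
$$\varepsilon'=\varepsilon/5,\qquad u_0=2\log(1/\varepsilon'),\qquad \tau_\varepsilon=\varepsilon'/u_0,\qquad \beta'=\beta+\frac{2u_0^2}{\varepsilon'}\frac{N^2}{\nu^2}.$$
Given $\mathbf B$, apply Lemma 7 with $u=u_0N/r$, noting that $2u\le\varepsilon'\beta'$. Markov's inequality gives
$$\pi\le e^{\varepsilon'N/\beta'}\,\mathbb Ee^{-\lambda F},\qquad \lambda=\frac{1-\varepsilon'}{\beta'},\qquad F=\sum_a(1-e^{-u_0h_a}).$$
If $\nu/\beta$ is large enough in terms of $\varepsilon$, Lemma 8 gives $\mathbb P(h_a<1/2)\le\varepsilon'$. Hence $\mathbb EF\ge(1-2\varepsilon')N$.

Deleting a column of $\mathbf B$ adds to $\mathbf Q$ a projector of rank at most one. It therefore changes $(Q_{aa}/r)_a$ by at most $2/\nu$ in $\ell_1$ norm. Replacing a column thus changes $F$ by at most $4u_0N/\nu$. The bounded differences inequality gives
$$\log\mathbb Ee^{-\lambda F}\le-\lambda\mathbb EF+\frac{2\lambda^2qu_0^2N^2}{\nu^2}\le-(1-4\varepsilon')\frac N{\beta'} .$$
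Consequently $\pi\le e^{-(1-\varepsilon)N/\beta'}$, which proves (b).

For part (c), condition (4) gives $\nu\ge\varepsilon\beta\log p$ and $N/\nu\le1+1/\varepsilon$. In particular, $\delta\to0$. Apply (b) with a parameter $\varepsilon_1$ such that $(1-\varepsilon_1)(1+\varepsilon)>1$. Since
$$\frac{\beta+C_{\varepsilon_1}N^2/\nu^2}{N}\le\frac{1+o(1)}{(1+\varepsilon)\log p},$$
we obtain $p\pi\to0$.

For the converse, $\mathbf H_k$ is singular whenever $N<p$. Otherwise $p\le N\le(1-\varepsilon)s\log p$, so $s\to\infty$. The columns of $\mathbf A$ then vanish independently, each with probability $(1-1/s)^N\ge p^{-(1-\varepsilon)(1+o(1))}$. With probability tending to one, at least one of them vanishes. ∎

To prove Corollary 4, note that for $j\in\mathcal J$, the error $\Delta_j$ depends only on $\mathbf A$ and the centered noise vectors. These are independent of the centered variable $\overline{\mathbf x}_k-\overline{\mathbf d}_k$, whose mean squared norm is $\sigma^2/n_k$. Also $\mathbb EV_k\le\sigma^2$. By Theorem 2, the resolved coordinates contribute at most the first term of (5). The unresolved ones contribute $\pi\|\overline{\mathbf d}_k\|^2$. Markov's inequality on the resolved coordinates and a union bound for the rest give (6). ∎

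### D. Proofs of Theorem 5 and Corollary 6

We adapt the Gaussian-prior and leave-one-out argument of Mourtada [9] to blocks of measurements. Let $\boldsymbol\Pi_i$ project onto the range of $\mathbf R_i$, and put $\mathbf J=\sum_{i\in\mathcal I_k}\boldsymbol\Pi_i$. Under the prior $\overline{\mathbf d}_k\sim\mathcal N(\mathbf 0,\frac{\sigma^2}{p\lambda}\mathbf I)$, the posterior covariance is $\frac{\sigma^2}p(\mathbf J+\lambda\mathbf I)^{-1}$. Hence, for every $\lambda>0$,
$$c_1+c_0/\lambda\ge\tfrac1p\,\mathbb E\operatorname{tr}(\mathbf J+\lambda\mathbf I)^{-1}. \tag{14}$$
Multiplying by $\lambda$ and letting $\lambda\to0$ gives $c_0\ge\mathbb E\dim\ker\mathbf J/p\ge\mathbb P(\xi=0)^N$.

Let $\mathbf Z_i$ be the compression of $\boldsymbol\Pi_i$ to the $q$-dimensional space orthogonal to $(1,\dots,1)$. The matrix $\mathbb E\boldsymbol\Pi_i$ commutes with coordinate permutations and has trace $\overline m$. Therefore $\mathbb E\mathbf Z_i\preceq(\overline m/q)\mathbf I$. Put
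$$\mathbf G=\Big(\sum_i\mathbf Z_i+\lambda\mathbf I\Big)^{-1},\qquad t=\tfrac1q\,\mathbb E\operatorname{tr}\mathbf G .$$
The inverse of a compression is dominated by the compression of the inverse, so $\mathbb E\operatorname{tr}(\mathbf J+\lambda\mathbf I)^{-1}\ge qt$.

Add one independent copy $\mathbf Z$ to the sum, and call the resulting inverse $\mathbf G_+$. Then $\operatorname{tr}(\mathbf G_+\mathbf Z)=\sum\theta/(1+\theta)$, where $\theta$ runs over the nonzero eigenvalues of $\mathbf Z^{1/2}\mathbf G\mathbf Z^{1/2}$. Their expected number is at most $\overline m$, and their expected sum is at most $\overline mt$.

The tangent bound $\theta/(1+\theta)\le(t^2+\theta)/(1+t)^2$ now gives $\mathbb E\operatorname{tr}(\mathbf G_+\mathbf Z)\le\overline mt/(1+t)$. By exchangeability,
$$q(1-\lambda t)\le q-\lambda\mathbb E\operatorname{tr}\mathbf G_+=(n_k+1)\mathbb E\operatorname{tr}(\mathbf G_+\mathbf Z)\le(n_k+1)\overline m\frac t{1+t}. \tag{15}$$

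By continuity we may assume $c_0,c_1>0$. Take $\lambda=\sqrt{c_0}/c_1$. Then (14) gives $t\le t_0:=pc_1(1+\sqrt{c_0})/q$. The inequality between the outer terms of (15) remains true when $t$ is increased to $t_0$. Since $q(1-\lambda t_0)\ge p_*$, we get
$$p_*\le t_0\big[(n_k+1)\overline m-p_*\big].$$
Finally $t_0\le pc_1/p_*$, which proves Theorem 5. ∎

For Corollary 6, let $Y$ be the normalized error in the statement. Let $\mathcal G$ be the event that all coordinates are resolved. Theorem 3(c) and the proof of Corollary 4 give
$$\mathbb P(\mathcal G)\to1,\qquad \limsup\mathbb E[Y\mathbf 1_{\mathcal G}]\le1.$$
It therefore suffices to prove that $\mathbb P(Y<1-c)\to0$ for every $c>0$.

Given sketches in $\mathcal G$, the estimator $\mathbf d_k$ is Gaussian, linear and unbiased. By the Gauss–Markov theorem, its covariance dominates $\frac{\sigma^2}p\mathbf J^{-1}$. So, on $\mathcal G$, $Y$ stochastically dominates $\nu Y'/p^2$, where $Y'=\mathbf g^T(\mathbf J+\lambda\mathbf I)^{-1}\mathbf g$ and $\mathbf g$ is an independent standard Gaussian vector.

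Take $\lambda=\varepsilon'N/p$ for a small fixed $\varepsilon'$. Removing one $\boldsymbol\Pi_i$ changes $\operatorname{tr}(\mathbf J+\lambda\mathbf I)^{-1}$ by at most $m/\lambda^2$. The Efron–Stein inequality gives
$$\operatorname{Var}Y'\le2p/\lambda^2+n_km^2/\lambda^4=o(p^4/\nu^2).$$
Also $\mathbb EY'\ge qt$. Either $t\ge p/\nu$, or $\lambda t\le\varepsilon'':=\varepsilon'(1+1/\varepsilon)$. In the second case, (15) gives
$$t\ge\frac{q(1-\varepsilon'')}{N+m-q(1-\varepsilon'')}.$$
In both cases,
$$\liminf\frac{\nu\,\mathbb EY'}{p^2}\ge\frac{1-\varepsilon''}{1+\varepsilon''/\varepsilon}.$$
Applying Chebyshev's inequality and then letting $\varepsilon'\to0$ completes the proof. ∎
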